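# Latent variable selection without restricting the path diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for selecting a structural equation model (SEM) usually take the latent variables as given, or search a class of path diagrams chosen to make them identifiable. We study selection among all linear Gaussian SEMs with free edge coefficients and nonsingular error covariance. Feedback loops, correlated errors and any number of latent variables are allowed.

We first prove a common-cause theorem. If a diagram produces a $q$-factor covariance matrix with *rigid* loadings for a set of parameter values of positive measure, then it contains $q$ latent nodes given which the observed variables are independent. Almost all $p\times q$ loading matrices are rigid when $p\le\binom{p-q}{2}$, which is within one factor of the Ledermann bound.

We then show that, for a locally identified true model and almost all parameter values, every representation with the fewest edges contains the true latent variables that satisfy an explicit anchoring condition. Three pure indicators and correlation with one further observed variable suffice. For fixed $p$, the likelihood penalized by the number of edges recovers these variables with the oracle property. When every latent variable has such indicators and the structural equation is recursive, we determine which of them are outcomes in every sparsest representation. Two indicators do not suffice in general.

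*Keywords:* Factor analysis, Identifiability, Oracle property, Path diagram, Structural equation models, Variable selection

*2010 MSC:* 62H25, 62H12

## 1. Introduction

An SEM explains the covariances of observed variables through latent variables and the relations among them. Zhang, Tian and Tang [19] proposed to let a sparsity penalty choose these relations. They regress the latent vector on itself, without assuming acyclicity, and read the outcome and explanatory variables from the zeros of the fitted matrix. They close by suggesting that the loading pattern could be selected in the same way.

Their asymptotic theory assumes a nonsingular information matrix. For $q\ge2$ latent variables this cannot hold, because $q^2$ structural parameters enter the likelihood through only $q(q+1)/2$ covariances. So it remains to be determined what sparsity identifies. Once the loading pattern is also left open, the first question is whether the selected model contains the latent variables at all. A competing diagram might imitate them by correlated errors, by other hidden variables, or by mutual effects among the indicators, as has been proposed for general intelligence [17].

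Existing guarantees for score-based selection are of two kinds. Ng et al. [12] and Dong et al. [6] recover latent structure when the search is confined to acyclic graphs that satisfy the same graphical assumptions as the truth. Without such assumptions, the selected model is only shown to impose the correct equality constraints on the observed covariance [6]. Asiaee et al. [3] prove this for edge counting in acyclic mixed graphs. Khorasani et al. [10] obtain a related statement about observed covariance families for cyclic graphs with exogenous confounders. These general results do not identify the latent nodes of the selected graph with the true ones.

The missing step is to infer nodes from constraints. For one factor in an acyclic graph, it follows from the tetrad representation theorem [15]: Silva et al. [14] show that four correlated variables whose tetrads all vanish are separated by a single node. For several factors, trek separation [7, 16] explains each vanishing minor by its own pair of node sets, which need not render the variables conditionally independent. Moreover, when $p<2q+2$ there is no off-diagonal minor of order $q+1$, although the factor model may still impose many constraints [8].

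This paper supplies that step for any number of factors, under a rigidity condition on the loadings and with no graphical assumption on the competing diagram (Theorem 1). The proof uses the first two derivatives of the covariance map in place of minors. For locally identified models and almost all parameter values, we deduce that anchored latent variables occur in every sparsest representation (Theorem 2). We also show that an unrestricted penalized likelihood estimates their distribution as well as an oracle does (Theorem 3). Theorem 4 answers the outcome/explanatory question of [19] for recursive models with three pure indicators per latent variable.

Section 2 states the main results. Section 3 verifies their conditions and treats outcome and explanatory variables. Section 4 revisits the real example of [19], and Section 5 discusses limitations. Proofs and derivative formulas are in Appendices A and B.

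## 2. Latent variable selection among all path diagrams

### 2.1. Model formulation

After centering, the model of [19] is
$$
y=\Lambda\omega+\epsilon,\qquad \omega=\Pi_\omega\,\omega+\delta_\omega, \tag{1}
$$
where $y\in\mathbb R^p$ is observed, $\omega\in\mathbb R^q$ is latent, and all errors are independent and normal. We embed it in a larger class.

A *path diagram* $H$ has finitely many nodes, of which $p$ are observed and the others are latent. It may have any directed and bidirected edges between distinct nodes, including both $j\to k$ and $k\to j$. Its model is
$$
x=\Pi x+\delta,\qquad \delta\sim\mathcal N(0,\Omega). \tag{2}
$$
Here $\Pi_{jk}$ is free if $k\to j$, and $\Omega_{jk}$ is free if $j=k$ or $j\leftrightarrow k$. All other entries are zero. We require $\mathbf I-\Pi$ to be nonsingular and $\Omega$ to be positive definite.

Write $V_H(\eta)$ for the covariance of the observed variables at $\eta=(\Pi,\Omega)$, $\mathcal M_H$ for the set of these matrices, and $|H|$ for the number of edges. Rescaling a latent variable does not change $V_H$. Setting the error variance of each latent node to one leaves $p+|H|$ *normalized* parameters.

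The true diagram is denoted by $G$, its normalized parameter by $\theta^o$, and $V^o=V_G(\theta^o)$. We call $G$ *locally identified* if the Jacobian of $V_G$ has rank $p+|G|$ at some parameter value. This is nonsingularity of the information matrix of the true model alone. Competing diagrams need not be identified.

### 2.2. The method of variable selection

A *representation* of $V^o$ is a pair $(H,\eta)$ with $V_H(\eta)=V^o$. It is *sparsest* if $|H|$ is as small as possible. Given $n$ independent observations, let $L_0(V)$ be the normal log-likelihood, maximized over the mean. We maximize
$$
\ell(H)=\sup_{V\in\mathcal M_H}L_0(V)-\lambda_n|H| \tag{3}
$$
over all path diagrams without isolated latent nodes. The choice $\lambda_n=\tfrac12\ln n$ gives a BIC-type criterion. Neither the number of latent variables nor their indicators are supplied.

### 2.3. Identification

For vectors $a,b$, put $a\circ b=ab^\top+ba^\top$. Let $\Lambda$ be a $p\times q$ matrix of rank $q$, with $p>q\ge1$. Choose a $(p-q)\times p$ matrix $N$ whose kernel is the column space of $\Lambda$, and let $\nu_1,\dots,\nu_p$ be its columns. We call $\Lambda$ *rigid* if the following conditions hold.

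**(C1)** If $\sum_l d_l\nu_l\nu_l^\top=\nu_i\circ u$ for some index $i$ and vector $u$, then $d_l=0$ for all $l\ne i$.

**(C2)** If $\sum_l d_l\nu_l\nu_l^\top$ has rank one, then only one $d_l$ is nonzero.

Both conditions depend only on the column space of $\Lambda$. Section 3.1 gives simple sufficient conditions. For $q=1$, four or more loadings, all nonzero, are enough.

**Theorem 1 (Common causes).** *Let $H$ be any path diagram. Suppose that, for a set of parameter values $\eta$ of positive Lebesgue measure,*
$$
V_H(\eta)=\Lambda\Sigma\Lambda^\top+\Psi, \tag{4}
$$
*where $\Lambda$ is a rigid $p\times q$ matrix, $\Sigma$ is positive definite, and $\Psi$ is diagonal and positive definite. All three matrices may depend on $\eta$. Then $H$ has a set $X$ of $q$ latent nodes such that, for every parameter value, the observed variables are mutually independent given $x_X$.*

Thus a linear network without such nodes can produce an exact rigid factor structure only on a null set of coefficients.

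We next identify the nodes with the true latent variables. Let $K$ be a set of nodes of $G$, regarded as already recovered, and let $S$ be a set of latent nodes outside $K$. We say that $S$ is *anchored in $K$* if, at $\theta^o$, some $T\subseteq K$ satisfies the following conditions.

**(C3)** The variables in $x_T$ are mutually independent given $x_S$, and the matrix $\Lambda$ of regression coefficients of $x_T$ on $x_S$ is rigid.

**(C4)** For each $z\in K\setminus T$ there is a nonempty $T_z\subseteq T$ such that $x_z$ and $x_{T_z}$ are independent given $x_S$, and $\Lambda_{T_z}$ has rank $|S|$ after any one of its rows is deleted.

We say that $S$ is anchored *without rotation* if, in addition, the following holds.

**(C5)** For each column $\Lambda_k$ and each row index $i$, every vector in the column space of $\Lambda$ that vanishes outside $\operatorname{supp}(\Lambda_k)\cup\{i\}$ is a multiple of $\Lambda_k$.

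Condition (C4) is empty when $T=K$. Condition (C5) is a simple-structure condition of the kind studied by Reiersøl [13], and it is automatic when $|S|=1$.

**Theorem 2 (Recovery of latent variables).** *Let $G$ be locally identified. For almost every $\theta^o$, the pair $(G,\theta^o)$ is a sparsest representation of $V^o$, and the following holds. Let $K$ be obtained from the set of observed nodes by successively adjoining sets that are anchored without rotation in the current set. Let $(H,\eta)$ be any sparsest representation, with variables $\tilde x$.*

*(i) The latent nodes of $K$ can be matched with distinct latent nodes of $H$ so that, after the latter are rescaled, $\tilde x_K$ and $x_K$ have the same distribution. Observed nodes are matched with themselves.*

*(ii) If $S$ is anchored in $K$, possibly without (C5), then $H$ has $|S|$ further latent nodes $\tilde x_S$ such that $(\tilde x_K,\tilde x_S)$ has the distribution of $(x_K,Rx_S)$ for some nonsingular matrix $R$.*

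The true diagram may itself contain cycles, correlated errors and direct effects between indicators. Since anchoring can be iterated, the theorem also covers higher-order factors that are anchored in lower-order ones.

### 2.4. Asymptotic properties

Let $\hat\theta$ be the oracle estimator, which maximizes the likelihood of $G$ in a small neighborhood of $\theta^o$. It is $\sqrt n$-consistent and asymptotically normal, with the inverse information matrix of $G$ as its asymptotic covariance.

**Theorem 3 (Oracle property).** *Let $G$ be locally identified, let $p$ be fixed, and suppose that $\lambda_n\to\infty$ and $\lambda_n/n\to0$. For almost every $\theta^o$, with probability tending to one, every maximizer $\hat H$ of (3) satisfies the following.*

*(i) $|\hat H|=|G|$, the supremum in (3) is attained, and every parameter $\hat\eta$ attaining it has $V_{\hat H}(\hat\eta)=V_G(\hat\theta)$.*

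*(ii) For sets $K$ and $S$ as in Theorem 2, both conclusions of that theorem hold with $(\hat H,\hat\eta)$ in place of $(H,\eta)$ and with $x$ distributed according to $(G,\hat\theta)$.*

In particular, up to scale, the fitted joint covariance of the observed variables and the latent variables in $K$ equals the oracle estimate exactly.

## 3. Application to measurement models

### 3.1. Rigid loading matrices

**Proposition 1.** *(a) $\Lambda$ is rigid if, after any two rows are deleted, the remaining rows contain two disjoint submatrices of rank $q$.*

*(b) If $p\le\binom{p-q}{2}$, then almost every $p\times q$ matrix is rigid.*

The condition in (a) is that of Anderson and Rubin [2], with two deleted rows in place of one. Part (b) reaches beyond the range of vanishing minors, for example to $p=10$, $q=5$.

The range in (b) is nearly the largest possible. If $p\ge\binom{p-q+1}{2}$, that is, at or above the Ledermann bound, the $q$-factor covariance matrices contain an open set [8]. A complete acyclic diagram without latent nodes then produces them on a set of positive measure, so the conclusion of Theorem 1 fails. For each $p$, at most one value of $q$ lies between the two ranges.

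### 3.2. Pure indicators and exploratory factors

A *pure indicator* of a latent node is an observed child with no other incident edge.

**Corollary 1.** *The following statements hold for almost every $\theta^o$.*

*(a) Let $G$ be locally identified. The set $K$ in Theorems 2 and 3 can be taken to include every latent variable that has three pure indicators and is correlated with a further observed variable.*

*(b) In model (1), suppose that every latent variable is as in (a), and that at most one edge joins any two latent variables. The other rows of $\Lambda$ may have any pattern. Then $G$ is locally identified, and every sparsest representation contains all of $\omega$, up to scale.*

*(c) In model (1), let $\Pi_\omega=0$, let $\Lambda$ be lower triangular and otherwise free, and let $p\le\binom{p-q}{2}$. Then $G$ is locally identified, and every sparsest representation contains $\omega$ up to a nonsingular linear transformation.*

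### 3.3. Outcome and explanatory variables

Call a node *explanatory* if no edge has an arrowhead at it, and an *outcome* otherwise. A *v-structure* is a configuration $\omega_a\to\omega_c\leftarrow\omega_b$ with $\omega_a$ and $\omega_b$ nonadjacent. In a sparsest representation, we use the name $\omega_k$ for the node matched with $\omega_k$.

**Theorem 4.** *In the setting of Corollary 1(b), suppose that the true structural diagram is acyclic. The following statements hold for almost every $\theta^o$.*

*(i) The variable $\omega_k$ is an outcome in every sparsest representation if and only if it is the middle node of a v-structure of the true structural diagram, or a descendant of such a node.*

*(ii) No latent variable $\omega_k$ is explanatory in every sparsest representation.*

The representations here still range over all diagrams, including cyclic ones. Sparsity can therefore certify that a latent variable is an outcome. Certifying that it is explanatory requires outside knowledge, for example that its indicators are not its causes.

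## 4. A real example

The model selected in [19] for the World Values Survey data has three latent variables with two indicators each. Life satisfaction $\omega_1$ is measured by $y_1,y_2$. It is regressed on two independent variables: religious belief $\omega_2$, measured by $y_3,y_4$, and job satisfaction $\omega_3$, measured by $y_5,y_6$. This diagram has eight edges. It is locally identified, since each latent variable has two pure indicators and is correlated with another latent variable.

None of the three latent variables is needed in a sparsest representation. Let the loadings of $y_1,y_2$ be $1,\lambda_{21}$, let their error variances be $\tau_1^2,\tau_2^2$, and put $\kappa=\lambda_{21}\tau_1^2/\tau_2^2$. The variable $u_2=y_2-\lambda_{21}y_1$ is uncorrelated with $y_1+\kappa y_2$ and with $y_3,\dots,y_6$. Regress $y_1+\kappa y_2$ on $y_3,\dots,y_6$, regress $y_4$ on $y_3$, and regress $y_6$ on $y_5$. This gives
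$$
\begin{aligned}
y_1&=-\kappa y_2+\sum_{j=3}^6\beta_jy_j+u_1, & y_2&=\lambda_{21}y_1+u_2,\\
y_4&=b\,y_3+u_4, & y_6&=b'y_5+u_6,
\end{aligned}
$$
where $u_1,u_2,y_3,u_4,y_5,u_6$ are independent. The system is nonsingular because $1+\kappa\lambda_{21}>0$.

This diagram also has eight edges, and it reproduces the covariance exactly at every parameter value. At the SCAD estimates in Table 5 of [19], its feedback coefficients are $\lambda_{21}=0.877$ and $-\kappa=-0.460$.

Hence three indicators cannot be replaced by two in Corollary 1. If each factor had a third pure indicator, then for almost all parameter values all three factors would occur in every sparsest representation. Theorem 4 would then certify life satisfaction as an outcome.

## 5. Discussion

We have shown that sparsity recovers anchored latent variables without any graphical restriction on the competing diagrams. For these variables, the measurement model does not have to be assumed before the structural equation is selected.

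The results have several limits. They concern linear models with free coefficients and nonsingular error covariance, and they exclude a null set of true parameters. Theorem 1 concerns exact factor structure and says nothing about approximate fit. Theorem 3 is pointwise in $\theta^o$, holds for fixed $p$, and concerns global maximizers; we give no efficient algorithm for finding them. Anchoring is sufficient for recovery, but we do not claim that it is necessary. Finally, we leave open whether the conclusion of Theorem 1 holds for generic loadings when $\binom{p-q}{2}<p<\binom{p-q+1}{2}$, as for $p=5$, $q=2$.

## Appendix A: Proofs of theorems

We use standard facts about semialgebraic sets from [4]. Unit vectors are denoted by $e_i$.

Condition (C1) with $u=0$ shows that the matrices $\nu_l\nu_l^\top$ are linearly independent. Hence the $\nu_l$ are nonzero and pairwise nonparallel. In particular, every nonzero vector in the column space of a rigid matrix has at least three nonzero entries.

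### A.1. The main lemma

In this subsection, $T=\{1,\dots,p\}$ is any set of nodes of $H$, $y=x_T$ and $V=\operatorname{cov}(y)$. It does not matter whether the other nodes are observed.

**Lemma 1.** *Suppose that $V(\eta)=\Lambda(\eta)\Sigma(\eta)\Lambda(\eta)^\top+\Psi(\eta)$ for all $\eta$ near $\eta^o$. Here the three matrices are smooth functions of $\eta$, $\Sigma$ is positive definite, $\Psi$ is diagonal and positive definite, and $\Lambda(\eta^o)$ is rigid. Then the following hold at $\eta^o$.*

*(a) There are a set $X$ of $q$ nodes outside $T$ and a nonsingular linear transform $\omega$ of $x_X$ such that*
$$
y=\Lambda\omega+\epsilon,\qquad \operatorname{cov}(\omega)=\Sigma,\qquad \operatorname{cov}(\epsilon)=\Psi,\qquad \operatorname{cov}(\epsilon,\omega)=0.
$$

*(b) Let $T'\subseteq T$ be nonempty and such that $\Lambda_{T'}$ has rank $q$ after any one row is deleted. Suppose that a node $z$ satisfies $\operatorname{cov}(y_{T'},x_z)=\Lambda_{T'}(\eta)v(\eta)$ for all $\eta$ near $\eta^o$, with $v$ smooth. Then $\operatorname{cov}(\omega,x_z)=v(\eta^o)$.*

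*(c) If $\Lambda(\eta^o)$ satisfies (C5), and its zero entries remain zero near $\eta^o$, then each component of $\omega$ is a multiple of a single variable in $x_X$.*

**Proof.** We may let the diagonal of $\Pi$ vary as well. Dividing equation $j$ by $1-\Pi_{jj}$ returns to the original parameter space smoothly and does not change the distribution of $x$, so the hypotheses persist. Let $F_j$ consist of $j$ and its parents. Then $\Pi_{jz}$ is free exactly when $z\in F_j$, and we write $\partial_{jz}=\partial/\partial\Pi_{jz}$.

Write $y=A\delta$, let $a_j$ be the $j$th column of $A$, and put $c_z=\operatorname{cov}(y,x_z)$. The matrix $N$ is formed from $\Lambda(\eta^o)$ and is held fixed. All derivatives are taken along constant directions and evaluated at $\eta^o$.

*Step 1: a second-order identity.* Say that a derivative $\partial$ has *type* $(i,u)$ if
$$
\partial V=g\,e_ie_i^\top+e_i\circ\Lambda u+\Lambda B\Lambda^\top
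$$
for some scalar $g$ and matrix $B$. By (B.3) and the independence of the $\nu_l\nu_l^\top$, we then have $\partial\Psi=g\,e_ie_i^\top$. Equation (B.4) now gives
$$
N\,\partial\Lambda=\nu_iu^\top\Sigma^{-1}. \tag{A.1}
$$

Let $\partial$ and $\partial'$ have types $(i,u)$ and $(l,u')$, with $i\neq l$. Suppose that $N(\partial\partial'V)N^\top=\kappa\,\nu_i\circ\nu_l$. By (B.5) and (A.1),
$$
(\kappa-u^\top\Sigma^{-1}u')\,\nu_i\circ\nu_l=N(\partial\partial'\Psi)N^\top .
$$
By (C1), the right side is a multiple of $\nu_i\nu_i^\top$. Since $\nu_i$ and $\nu_l$ are not parallel,
$$
\kappa=u^\top\Sigma^{-1}u'. \tag{A.2}
$$

*Step 2: sorting the equations.* By (B.1) and (B.3), $(Na_j)(Na_j)^\top$ is a linear combination of the $\nu_l\nu_l^\top$. By (C2), either $Na_j=0$, or $Na_j=\alpha_j\nu_i$ for a unique $i$ and some $\alpha_j\ne0$. Let $J_i$ be the set of indices $j$ of the second kind with this value of $i$.

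Fix $j\in J_i$. If $z\in F_j$, then (B.1) and (B.3) show that $\alpha_j\,\nu_i\circ Nc_z$ is a linear combination of the $\nu_l\nu_l^\top$. By (C1) it is a multiple of $\nu_i\nu_i^\top$. Therefore
$$
Nc_z\in\mathbb R\nu_i\qquad(j\in J_i,\ z\in F_j). \tag{A.3}
$$
If $j\leftrightarrow k$, the same argument applied to $\partial/\partial\Omega_{jk}$ gives $Na_k\in\mathbb R\nu_i$. So no bidirected edge joins $J_i$ to $J_l$ for $i\ne l$.

Define the matrix $E$ by $E_{ij}=\alpha_j$ for $j\in J_i$ and $E_{ij}=0$ otherwise. Then $NA=NE$, so $A=E+\Lambda W$ for a unique matrix $W$. Put
$$
\epsilon=E\delta,\qquad \omega=W\delta,\qquad \Gamma=\operatorname{cov}(\epsilon,\omega),
$$
and let $\gamma_i^\top$ be the $i$th row of $\Gamma$. Then $y=\Lambda\omega+\epsilon$, the matrix $\operatorname{cov}(\epsilon)$ is diagonal, and
$$
V=\Lambda\operatorname{cov}(\omega)\Lambda^\top+\Gamma\Lambda^\top+\Lambda\Gamma^\top+\operatorname{cov}(\epsilon). \tag{A.4}
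$$
Computing $NVN^\top$ in two ways gives $\operatorname{cov}(\epsilon)=\Psi$. Then $0=N(V-\Psi)=N\Gamma\Lambda^\top$, so $N\Gamma=0$.

*Step 3: $\epsilon$ and $\omega$ are uncorrelated.* Let $\Omega^{(i)}$ agree with $\Omega$ in the rows and columns indexed by $J_i$, and be zero elsewhere. This is an admissible direction for $\Omega$; write $\partial_i$ for the corresponding derivative.

Since no bidirected edge joins different sets $J_l$, we have $E\Omega^{(i)}=e_ie_i^\top E\Omega$. Hence
$$
\partial_iV=A\Omega^{(i)}A^\top=\Psi_{ii}e_ie_i^\top+e_i\circ\Lambda\gamma_i+\Lambda W\Omega^{(i)}W^\top\Lambda^\top,
$$
so $\partial_i$ has type $(i,\gamma_i)$. Similarly, by (B.2), every node $z$ satisfies
$$
\partial_ic_z-\operatorname{cov}(\epsilon_i,x_z)\,e_i\in\operatorname{col}(\Lambda). \tag{A.5}
$$

The matrix $V$ is linear in $\Omega$, so $\partial_i\partial_lV=0$. By (A.2), $\gamma_i^\top\Sigma^{-1}\gamma_l=0$ for $i\ne l$. Thus $\Gamma\Sigma^{-1}\Gamma^\top$ is diagonal. It is annihilated by $N$, and no column of $N$ is zero, so it vanishes. Therefore $\Gamma=0$, and (A.4) gives $\operatorname{cov}(\omega)=\Sigma$.

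*Step 4: shared nodes lie in the span of $\omega$.* Call $z$ *shared* if $z\in F_j\cap F_k$ for some $j\in J_i$ and $k\in J_l$ with $i\ne l$. For such a node, (A.3) gives $Nc_z=0$, so $c_z=\Lambda v$ for some $v$. By (B.1), the derivatives $\partial_{jz}$ and $\partial_{kz}$ have types $(i,\alpha_jv)$ and $(l,\alpha_kv)$.

For $m\ne i$, we have $\partial_m\partial_{jz}V=a_j\circ\partial_mc_z$. By (A.5),
$$
N(\partial_m\partial_{jz}V)N^\top=\alpha_j\operatorname{cov}(\epsilon_m,x_z)\,\nu_i\circ\nu_m .
$$
Since $\partial_m$ has type $(m,0)$, (A.2) gives $\operatorname{cov}(\epsilon_m,x_z)=0$. Using $k$ in place of $j$ covers $m=i$. It follows that $v=\operatorname{cov}(\omega,x_z)$.

Next, (B.2) and $Nc_z=0$ give
$$
N(\partial_{kz}\partial_{jz}V)N^\top
=N\{(\partial_{kz}a_j)\circ c_z+a_j\circ\partial_{kz}c_z\}N^\top
=\alpha_j\alpha_k\operatorname{var}(x_z)\,\nu_i\circ\nu_l .
$$
By (A.2), $\operatorname{var}(x_z)=v^\top\Sigma^{-1}v$. The residual of $x_z$ on $\omega$ therefore has variance zero, so
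$$
x_z=v^\top\Sigma^{-1}\omega. \tag{A.6}
$$

*Step 5: $\omega$ lies in the span of the shared nodes.* The variables $x_z$ are linearly independent, and $\delta=(\mathbf I-\Pi)x$. So $\omega=\sum_zb_zx_z$ for unique vectors $b_z\in\mathbb R^q$. The coefficient vector of $x_z$ in $\epsilon=y-\Lambda\omega$ is $e_z-\Lambda b_z$, where $e_z=0$ for $z\notin T$.

If $b_z\ne0$, then $\Lambda b_z$ has at least three nonzero entries, so $x_z$ occurs in at least two of the $\epsilon_i$. But $\epsilon_i=\sum_{j\in J_i}\alpha_j\delta_j$ involves only nodes in $\bigcup_{j\in J_i}F_j$. Hence $z$ is shared.

Together with (A.6), this shows that $\omega$ and the shared variables span the same $q$-dimensional space. So the set $X$ of shared nodes has exactly $q$ elements. None of them lies in $T$, because $\operatorname{cov}(y_i,\epsilon_i)=\Psi_{ii}>0$ while $\operatorname{cov}(\omega,\epsilon_i)=0$. This proves (a).

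*Step 6: proof of (b).* Let $m\in T'$. By (A.1) and $\gamma_m=0$, the columns of $\partial_m\Lambda$ lie in $\operatorname{col}(\Lambda)$. Differentiating the assumed identity shows that $(\partial_mc_z)_{T'}\in\operatorname{col}(\Lambda_{T'})$.

The rank assumption gives $e_m\notin\operatorname{col}(\Lambda_{T'})$. So (A.5) forces $\operatorname{cov}(\epsilon_m,x_z)=0$ for every $m\in T'$. Hence $\Lambda_{T'}\operatorname{cov}(\omega,x_z)=\Lambda_{T'}v(\eta^o)$, which proves (b).

*Step 7: proof of (c).* Let $z\in X$, so that $b_z\ne0$. By (A.6), $x_z=\rho^\top\omega$ with $\rho=\Sigma^{-1}v$. Choose $k$ with $\rho_k\ne0$.

If $(\Lambda b_z)_i\ne0$, then $x_z$ occurs in $\epsilon_i$, so $z\in F_j$ for some $j\in J_i$. By (A.1), the vector $\partial_{jz}\Lambda_k-\alpha_j\rho_ke_i$ lies in $\operatorname{col}(\Lambda)$. It vanishes outside $\operatorname{supp}(\Lambda_k)\cup\{i\}$. If $i\notin\operatorname{supp}(\Lambda_k)$, its $i$th entry is nonzero, which contradicts (C5).

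Thus $\Lambda b_z$ vanishes outside $\operatorname{supp}(\Lambda_k)$, and (C5) shows that $b_z$ is a multiple of $e_k$. This can hold for only one $k$, so $x_z$ is a multiple of $\omega_k$. The $q$ variables in $x_X$ are linearly independent, and (c) follows. □

**Proof of Theorem 1.** The set of $(\eta,\Lambda,\Sigma,\Psi)$ satisfying the stated conditions is semialgebraic. Its projection to the $\eta$-space has positive measure and therefore nonempty interior. Choose $\Lambda,\Sigma,\Psi$ as semialgebraic functions of $\eta$ there. These functions are smooth on a nonempty open subset.

Lemma 1(a) applies at every point of that subset. There are finitely many possible sets $X$, so one of them works on a set of positive measure. For this $X$ and $i\ne l$, the conditional covariance $\operatorname{cov}(y_i,y_l\mid x_X)$ is a rational function of $\eta$ that vanishes on a set of positive measure. It therefore vanishes identically. □

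### A.2. Sparsest representations

Call $(G,\theta^o)$ *regular* if the entries of $V^o$ generate a field of transcendence degree $d=p+|G|$ over $\mathbb Q$. Regularity implies that the coordinates of $\theta^o$ are algebraically independent. Conversely, if $G$ is locally identified, every such $\theta^o$ is regular by the Jacobian criterion. These values have full measure.

The dimension count in the next lemma follows [3, 6].

**Lemma 2.** *Let $(G,\theta^o)$ be regular, let $|H|\le|G|$, and suppose that $V^o$ lies in the closure of $\mathcal M_H$. Then $|H|=|G|$. Near $V^o$, the set $\mathcal M_H$ coincides with the diffeomorphic image under $V_G$ of a neighborhood of $\theta^o$.*

*Moreover, every normalized $\eta^o$ with $V_H(\eta^o)=V^o$ has algebraically independent coordinates. Near $\eta^o$ there is a smooth map $\theta(\cdot)$ with $\theta(\eta^o)=\theta^o$ and $V_H(\eta)=V_G(\theta(\eta))$.*

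**Proof.** The Zariski closures of $\mathcal M_H$ and $\mathcal M_G$ are irreducible varieties defined over $\mathbb Q$. Their dimensions are at most $p+|H|$ and $d$. Both contain $V^o$, which has transcendence degree $d$. Hence $|H|=|G|$, and both varieties equal the $\mathbb Q$-Zariski closure $Z$ of $V^o$.

No semialgebraic set defined over $\mathbb Q$ and of dimension less than $d$ contains $V^o$. So $V^o$ is a nonsingular point of $Z$, and it does not lie on the boundary of $\mathcal M_H$ relative to $Z(\mathbb R)$. Thus $\mathcal M_H$ coincides near $V^o$ with the $d$-dimensional manifold $Z(\mathbb R)$.

The $d$ coordinates of $\eta^o$ generate a field containing the entries of $V^o$, so they are algebraically independent. The Jacobians of $V_H$ at $\eta^o$ and of $V_G$ at $\theta^o$ therefore have rank $d$. The inverse function theorem gives the remaining claims. □

**Proof of Theorem 2.** Let $(G,\theta^o)$ be regular. By Lemma 2 it is a sparsest representation. Let $(H,\eta^o)$ be another one, and let $\theta(\cdot)$ be the map from Lemma 2. Extend $\theta(\cdot)$ to unnormalized parameters by first rescaling the latent nodes.

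First suppose that $S$ is anchored in the set of observed nodes. The conditional independences in (C3) and (C4), and the zeros of $\Lambda$, are rational identities over $\mathbb Q$ that hold at $\theta^o$. They therefore hold for all $\theta$.

Let $\Lambda(\eta)$, $\Sigma(\eta)$ and $\Psi(\eta)$ be the regression matrix of $x_T$ on $x_S$, the covariance of $x_S$, and the residual covariance, all computed in $G$ at $\theta(\eta)$. They satisfy the hypotheses of Lemma 1 in $H$.

Part (a) of that lemma gives nodes $X$ of $H$ and a nonsingular transform $\omega$ of $\tilde x_X$. The joint distribution of $\omega$ and $\tilde x_T$ is that of $x_S$ and $x_T$. For an observed node $z\notin T$, apply part (b) with $T'=T_z$ and $v=\operatorname{cov}_G(x_S,x_z)$. It follows that $(y,\omega)$ in $H$ has the distribution of $(y,x_S)$ in $G$. This distribution is nonsingular, so every node of $X$ is latent. Under (C5), part (c) matches the nodes one by one, up to scale.

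To iterate, suppose that (C5) holds. Declare $S$ observed in $G$, and declare the matched nodes observed in $H$. In both models, multiply these variables by numbers $s_k$ that are algebraically independent over $\mathbb Q(\theta^o)$.

The enlarged covariance matrix contains $V^o$, over which $\theta^o$ is algebraic. Its new diagonal entries are the $s_k^2$ multiplied by nonzero elements of $\mathbb Q(\theta^o)$. Its transcendence degree is therefore $p+|S|+|G|$, so the new true model is regular. The edge counts are unchanged, and anchoring is unaffected by rescaling. Induction proves (i). One further step, without part (c) of Lemma 1, proves (ii). □

**Proof of Theorem 3.** Let $(G,\theta^o)$ be regular, let $n>p$, and let $\hat V$ be the sample covariance matrix. A complete acyclic diagram on the observed nodes attains $L_0(\hat V)$ with $\binom p2$ edges. Diagrams with more edges cannot maximize (3), and only finitely many diagrams remain.

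We have $L_0(\hat V)-L_0(V)=nD(\hat V,V)$, where $D$ is the Kullback–Leibler divergence between centered normal laws. Also $nD(\hat V,V^o)=O_p(1)$. Outside any fixed neighborhood of $V^o$, the infimum of $D(\hat V,V)$ exceeds a positive constant with probability tending to one.

If $V^o$ is not in the closure of $\mathcal M_H$, then $\lambda_n=o(n)$ gives $\ell(H)<\ell(G)$ with probability tending to one. If $|H|>|G|$, then $\ell(H)-\ell(G)\le O_p(1)-\lambda_n$, with the same consequence.

Lemma 2 applies to each remaining $H$. Its model coincides near $V^o$ with the regular parametric family $V_G(\theta)$, and points away from $V^o$ have smaller likelihood than $V^o$ with probability tending to one. So, with probability tending to one, its unique fitted covariance is $V_G(\hat\theta)$. This proves (i).

Fix one of these diagrams $H$ and the sets $K$ and $S$. Consider the set of $\theta$ such that the conclusions of Theorem 2 hold for every $\eta$ with $V_H(\eta)=V_G(\theta)$. This set is semialgebraic over $\mathbb Q$. It contains $\theta^o$, whose coordinates are algebraically independent, so it contains a neighborhood of $\theta^o$. Consistency of $\hat\theta$ proves (ii). □

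### A.3. Proofs for Section 3

**Proof of Proposition 1.** (a) Every vector $f$ with $f^\top\Lambda=0$ has the form $N^\top\phi$, so that $f_l=\phi^\top\nu_l$. For two such vectors $f=N^\top\phi$ and $g=N^\top\chi$,
$$
\phi^\top\Big(\sum_ld_l\nu_l\nu_l^\top\Big)\chi=\sum_ld_lf_lg_l. \tag{A.7}
$$

For (C1), fix $l\ne i$, and choose disjoint row bases $B_1,B_2$ of $\Lambda$ that avoid $i$ and $l$. There are such vectors $f,g$ supported on $B_1\cup\{l\}$ and $B_2\cup\{l\}$, with $f_l=g_l=1$. Then (A.7) equals $d_l$. On the other hand, $\phi^\top(\nu_i\circ u)\chi=0$ because $f_i=g_i=0$. So $d_l=0$.

For (C2), write the rank-one matrix as $\pm(Na)(Na)^\top$ with $Na\ne0$. The matrix $[\Lambda\ a]$ has rank $q+1$. If it had two disjoint row bases, there would be $f,g$ with disjoint supports, annihilating $\Lambda$, with $f^\top a=g^\top a=1$. Then (A.7) would give $\pm1=0$.

Edmonds' theorem [9] states that vectors of total rank $t$ contain two disjoint bases if and only if, for every subset $U$, at least $2\{t-\operatorname{rank}(U)\}$ of the vectors lie outside $U$. Let $r$ and $r'$ be the row rank functions of $\Lambda$ and $[\Lambda\ a]$. It follows that some set $U$ of rows satisfies
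$$
p-|U|<2\{q+1-r'(U)\}. \tag{A.8}
$$

Suppose that $r(U)<q$. Since $\Lambda$ has two disjoint row bases, at least two rows lie outside $U$. Delete two of them. Two disjoint bases remain, so $p-|U|\ge2+2\{q-r(U)\}$. This contradicts (A.8), because $r'\ge r$.

Hence $r(U)=q$, and (A.8) forces $r'(U)=q$ and $p-|U|\le1$. Thus $a\in\operatorname{col}(\Lambda)+\mathbb Re_i$ for some $i$, and $Na$ is a multiple of $\nu_i$. The independence of the $\nu_l\nu_l^\top$, which follows from (C1), now gives (C2).

(b) Put $s=p-q$. For a general column space, we may take $\nu_1,\dots,\nu_p$ to be general vectors in $\mathbb R^s$. Projecting along $\nu_i$ annihilates $\nu_i\circ u$. It sends the other $\nu_l\nu_l^\top$ to $p-1$ general rank-one matrices in a space of dimension $\binom s2\ge p$. These are linearly independent, which gives (C1).

The generalized trisecant lemma [5, Proposition 2.6] states that the span of $k$ general points of an irreducible nondegenerate complex projective variety meets the variety only in those points, provided that $k$ is at most its codimension. The variety of rank-one symmetric $s\times s$ matrices has codimension $\binom s2\ge p$. This gives (C2). In both cases the exceptions lie in a proper algebraic subset, whose real points form a null set. □

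**Proof of Corollary 1.** (a) Take $S$ to be the given latent node. Let $T$ consist of its three pure indicators and the further observed variable. The errors of pure indicators are independent of all other errors, so the four variables are independent given $x_S$. Their four regression coefficients are nonzero, and Proposition 1(a) gives (C3). Condition (C4) holds with $T_z$ equal to the three pure indicators, whichever nodes have already been recovered. Condition (C5) is automatic.

(b) Fix one pure loading of each latent variable at one. The covariances among the pure indicators determine their loadings and $\Sigma=\operatorname{cov}(\omega)$ by rational formulas. Covariances with the pure indicators then determine the other rows of $\Lambda$, and the diagonal of $V$ determines the error variances.

The map from the structural parameters to $\Sigma$ has an injective derivative at $\Pi_\omega=0$ with unit error variances, because each parameter moves a different entry of $\Sigma$; see [1, Theorem 4]. Its derivative is thus injective almost everywhere. So $G$ is locally identified, and part (a) applies.

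(c) A general lower triangular $\Lambda$ has a general column space, so it is rigid. If $\partial V=0$, then (B.3) and (C1) give $\partial\Psi=0$. Hence $\partial(\Lambda\Lambda^\top)=0$, and the triangular form gives $\partial\Lambda=0$. So $G$ is locally identified. Apply Theorem 2(ii) with $S$ the set of all latent nodes and $K=T$ the set of observed nodes. □

**Proof of Theorem 4.** Let $\theta^o$ be regular and put $\Sigma=\operatorname{cov}(\omega)$.

(i) Suppose that $\omega_a\to\omega_c\leftarrow\omega_b$ is a v-structure, and that $\omega_k$ is $\omega_c$ or one of its descendants. Let $U$ consist of the ancestors of $a$ or $b$, other than $a$ and $b$ themselves. By acyclicity, $a$ and $b$ have no common child in $U$, so $\operatorname{cov}(\omega_a,\omega_b\mid\omega_U)=0$.

A directed path from $a$ through $c$ to $k$ avoids $U$. Setting all structural coefficients off this path to zero shows that $\operatorname{cov}(\omega_a,\omega_k\mid\omega_U)$ is not identically zero. It is therefore nonzero at $\theta^o$. The same holds with $b$ in place of $a$.

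Let $(H,\eta^o)$ be a sparsest representation. By Theorem 2, its matched nodes have covariance $\Sigma$ after rescaling. By Lemma 2, the normalized coordinates of $\eta^o$ are algebraically independent. So the identity $\operatorname{cov}(\omega_a,\omega_b\mid\omega_U)=0$ holds in $H$ for all parameter values.

If $\omega_k$ were explanatory in $H$, it would equal its own error and be independent of all other errors. Increasing its error variance would replace $\Sigma$ by $\Sigma+t\sigma\sigma^\top$, where $\sigma=\Sigma e_k$ and $t>0$. The conditional covariance would become
$$
\frac{t\,\operatorname{cov}(\omega_a,\omega_k\mid\omega_U)\operatorname{cov}(\omega_b,\omega_k\mid\omega_U)}{1+t\,\sigma_U^\top\Sigma_{UU}^{-1}\sigma_U}\ne0,
$$
a contradiction.

Conversely, suppose that there is no such v-structure. The subgraph induced by $k$ and its ancestors is acyclic and has no v-structure, so its skeleton is chordal. It therefore has an acyclic orientation without v-structures in which $k$ has no parent [11].

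No edge enters this set of nodes from outside. Hence the reoriented structural diagram is acyclic, with the same skeleton and v-structures as before. The two diagrams are Markov equivalent [18], so they define the same normal distributions. Keeping the measurement equation gives a sparsest representation in which $\omega_k$ is explanatory.

(ii) If $\omega_k$ has a parent in $G$, take $G$ itself. Otherwise, let $y_i$ be a pure indicator of $\omega_k$. The pair $(\omega_k,y_i)$ is independent of the errors of all other nodes. Replace its two equations by the marginal law of $y_i$ and the regression of $\omega_k$ on $y_i$. This reverses one edge and preserves both the joint distribution and the number of edges. In the resulting diagram, $\omega_k$ is an outcome. □

## Appendix B: Partial derivatives

Let $M=(\mathbf I-\Pi)^{-1}$ and $C=M\Omega M^\top$. Then $A=M_{T,\cdot}$, $c_z=C_{T,z}$ and $V=C_{T,T}$. From $\partial_{jz}M=Me_je_z^\top M$ we obtain $\partial_{jz}C=M_{\cdot,j}\circ C_{\cdot,z}$. Hence, for $j\ne k$,
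$$
\frac{\partial V}{\partial\Omega_{jj}}=a_ja_j^\top,\qquad
\frac{\partial V}{\partial\Omega_{jk}}=a_j\circ a_k,\qquad
\partial_{jz}V=a_j\circ c_z. \tag{B.1}
$$
If $\partial_\Delta$ is the derivative with respect to $\Omega$ in the direction $\Delta$, then
$$
\partial_{jz}c_z=C_{zz}a_j+M_{zj}c_z,\qquad
\partial_\Delta c_z=A\Delta M_{z,\cdot}^\top,\qquad
\partial_\Delta a_j=0. \tag{B.2}
$$

Now suppose that $V=\Lambda\Sigma\Lambda^\top+\Psi$ near $\eta^o$, and that the constant matrix $N$ satisfies $N\Lambda(\eta^o)=0$. In the product rule, any term in which $N$ meets an undifferentiated $\Lambda$ vanishes at $\eta^o$. Therefore, at $\eta^o$,
$$
N(\partial V)N^\top=N(\partial\Psi)N^\top=\sum_l(\partial\Psi_{ll})\,\nu_l\nu_l^\top, \tag{B.3}
$$
$$
N(\partial V-\partial\Psi)=(N\partial\Lambda)\Sigma\Lambda^\top, \tag{B.4}
$$
$$
N(\partial\partial'V-\partial\partial'\Psi)N^\top=(N\partial\Lambda)\Sigma(N\partial'\Lambda)^\top+(N\partial'\Lambda)\Sigma(N\partial\Lambda)^\top. \tag{B.5}
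$$
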